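\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Fix}{\operatorname{Fix}}

\begin{document}

\title{A Short Convergence Proof for the Operator-Weighted
Krasnosel'ski\u{\i}--Mann Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many splitting algorithms are instances of the Krasnosel'ski\u{\i}--Mann
scheme. Sim\~{o}es, Bioucas-Dias, and Almeida showed that this scheme still
converges when its scalar weights are replaced with suitable
positive-definite matrices. Their analysis uses the theory of variable-metric
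Fej\'{e}r sequences. We prove their theorem, under the same hypotheses, by
expanding one quadratic function and summing. The proof works in the
Euclidean norm, inverts no matrix, and quotes nothing beyond the
Bolzano--Weierstrass theorem. It also covers weights that oscillate in scale
or tend to zero.
\end{abstract}

\section{Introduction}

\subsection{Background}

Convex problems in signal processing are often solved by finding a fixed
point of an operator $R$ that is \emph{nonexpansive}, i.e., that satisfies
$\|R(\x)-R(\y)\|\le\|\x-\y\|$ on its domain. For example, the minimizers of
the sum of a smooth convex function and a nonsmooth one are the fixed points
of a forward--backward operator. The usual way of finding such a point is the
\emph{Krasnosel'ski\u{\i}--Mann} scheme, which moves each iterate $\x^k$ a
fraction of the way toward $R(\x^k)$~\cite[Chapter 5]{Bauschke2011}.

A scalar fraction treats all directions alike. Motivated by semismooth Newton
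methods, Sim\~{o}es, Bioucas-Dias, and Almeida~\cite{Simoes2018} replaced it
with a matrix $\Lam^k$:
\begin{equation}\label{eq:scheme}
\x^{k+1}=\x^k+\Lam^k\left(R(\x^k)-\x^k\right).
\end{equation}
Their main result~\cite[Theorem III.3]{Simoes2018} states
that~\eqref{eq:scheme} converges to a fixed point of $R$, when one exists, if
the eigenvalues of the weights lie in $[\epsilon,1-\epsilon]$ and the weights
decrease only by summable relative amounts. The difficulty is that a step
of~\eqref{eq:scheme} can increase the Euclidean distance to a fixed point, so
the classical argument does not apply.

\subsection{Contributions}

We give a short, self-contained proof of that theorem. It rests on the
estimate
\begin{equation}\label{eq:main}
\|\x^k-\z\|^2+\epsilon\sum_{j=m}^{k-1}\|\rr^j\|^2\le C\,\|\x^m-\z\|^2,
\end{equation}
where $\rr^j\triangleq\x^j-R(\x^j)$ is the \emph{residual}, $\z$ is any fixed
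point, $m\le k$, and $C$ depends only on the weights. Convergence follows
from~\eqref{eq:main} in a few lines. To obtain the estimate, we attach to
each iterate a quadratic function of an auxiliary vector, and observe that a
step of~\eqref{eq:scheme} amounts to translating that vector along the
residual. The hypotheses on the weights can then be used without passing to
their inverses.

\subsection{Notation and outline}

We work in $\mathbb{R}^n$, with scalar product $\langle\cdot,\cdot\rangle$,
Euclidean norm $\|\cdot\|$, and identity $\Id$. The superscripts $j$, $k$,
and $m$ are indices in $\mathbb{N}=\{0,1,\dots\}$. The notation
$\mathbf{A}\preceq\mathbf{B}$ means that $\mathbf{A}$ and $\mathbf{B}$ are
symmetric and that
$\langle\mathbf{A}\y,\y\rangle\le\langle\mathbf{B}\y,\y\rangle$ for all $\y$.
We write $\Fix R$ for the set of fixed points of $R$, and
$\ell^1_+(\mathbb{N})$ for the set of summable nonnegative sequences. When
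$R$ has domain $D$, a sequence \emph{generated} by~\eqref{eq:scheme} lies in
$D$, since every $R(\x^k)$ must be defined.

Section~\ref{sec:earlier} reviews the existing arguments, and
Section~\ref{sec:proof} contains the proof. Section~\ref{sec:examples}
illustrates the hypotheses and compares the two approaches. Closing remarks
are in Section~\ref{sec:conclusions}.

\section{Variable-metric Fej\'{e}r arguments}\label{sec:earlier}

The authors of~\cite{Simoes2018} base their analysis on the work of Combettes
and V\~{u}~\cite{Combettes2013,Combettes2014}, and defer the details
to~\cite[Chapter 5]{Simoes2017}.\footnote{We know that chapter only through
its description in~\cite{Simoes2018}.} When $R$ is defined on all of
$\mathbb{R}^n$, the theorem also follows
from~\cite[Theorem 4.1]{Combettes2014}, applied to the zero operator and to
the cocoercive operator $\Id-R$. In this approach, the $k$-th error is
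measured in the norm induced by $(\Lam^k)^{-1}$, and one shows that:
\begin{enumerate}
\item the $k$-th step has a contractive property in the $k$-th
norm~\cite[Proposition III.2]{Simoes2018};
\item inversion reverses the order of positive-definite matrices, so that
consecutive norms can be compared~\cite[Lemma 2.1]{Combettes2013};
\item almost-decreasing nonnegative sequences
converge~\cite[Lemma 2.2]{Combettes2013};
\item the metrics converge~\cite[Lemma 2.3]{Combettes2013};
\item any two cluster points coincide~\cite[Theorem 3.3]{Combettes2013}.
\end{enumerate}
The later results of Glaudin~\cite{Glaudin2018}, of Cui, Tang, and
Zhu~\cite{Cui2018}, and of Suzuki and Ono~\cite{Suzuki2026} rely on the same
theory. Variable norms also underlie the earlier, finite-dimensional analysis
of proximal methods by Parente, Lotito, and Solodov~\cite{Parente2008}.

We borrow three ideas from this literature. Concave quadratics like ours
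appear in the proof of~\cite[Lemma 2.1]{Combettes2013}, where fact~2) is
derived by conjugation. Making a sequence of matrices monotone by rescaling
it with products is a device from the proof
of~\cite[Lemma 2.3]{Combettes2013}. Finally, reapplying an estimate at a
cluster point is the classical way to finish a Fej\'{e}r argument in finite
dimension (cf.~\cite[Chapter 5]{Bauschke2011}). None of the results cited in
this section is used below.

\section{A direct analysis of the scheme}\label{sec:proof}

We first prove an estimate for weights that are increasing up to scalar
factors. We then deduce the theorem of~\cite{Simoes2018}, and show that its
assumptions can be relaxed.

\subsection{The convergence theorem}

\begin{proposition}\label{th:estimate}
Let $D\subset\mathbb{R}^n$, let $R:D\to\mathbb{R}^n$ be nonexpansive, and let
$\{\x^k\}$ be generated by~\eqref{eq:scheme}. Let $\beta>0$ and suppose that,
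for all $k$, there are $\lambda^k>0$, $\mu^k\le1$, and $\M^k$ such that
\begin{equation}\label{eq:factor}
\begin{cases}
\Lam^k=\lambda^k\M^k\preceq\mu^k\Id,\\
\beta\,\Id\preceq\M^k\preceq\M^{k+1}\preceq\Id.
\end{cases}
\end{equation}
Then, for all $\z\in\Fix R$ and all $m\le k$,
\begin{equation}\label{eq:estimate}
\|\x^k-\z\|^2+\sum_{j=m}^{k-1}\lambda^j(1-\mu^j)\|\rr^j\|^2
\le\frac{\|\x^m-\z\|^2}{\beta}.
\end{equation}
\end{proposition}

\begin{proof}
Nonexpansiveness gives $\|\x^j-\z-\rr^j\|\le\|\x^j-\z\|$, that is,
$2\langle\x^j-\z,\rr^j\rangle\ge\|\rr^j\|^2$. Define
\[
q^j(\y)\triangleq2\langle\x^j-\z,\y\rangle-\langle\M^j\y,\y\rangle.
\]
Since $\x^{j+1}=\x^j-\lambda^j\M^j\rr^j$ and $\M^j$ is symmetric,
\begin{align}
q^j(\y+\lambda^j\rr^j)
&=2\langle\x^{j+1}-\z,\y\rangle-\langle\M^j\y,\y\rangle\nonumber\\
&\quad+\lambda^j\big(2\langle\x^j-\z,\rr^j\rangle
   -\langle\Lam^j\rr^j,\rr^j\rangle\big)\nonumber\\
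&\ge q^{j+1}(\y)+\lambda^j(1-\mu^j)\|\rr^j\|^2.\label{eq:shift}
\end{align}
Set $\y^k\triangleq\x^k-\z$ and, going backward,
$\y^j\triangleq\y^{j+1}+\lambda^j\rr^j$. Summing~\eqref{eq:shift} with
$\y=\y^{j+1}$ gives
\[
q^k(\y^k)+\sum_{j=m}^{k-1}\lambda^j(1-\mu^j)\|\rr^j\|^2\le q^m(\y^m).
\]
Finally, $q^k(\y^k)\ge\|\x^k-\z\|^2$ because $\M^k\preceq\Id$, and
\begin{align*}
q^m(\y^m)&\le2\|\x^m-\z\|\,\|\y^m\|-\beta\|\y^m\|^2\\
&\le\|\x^m-\z\|^2/\beta.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[{\cite[Theorem III.3]{Simoes2018}}]\label{th:main}
Let $D\subset\mathbb{R}^n$ be nonempty, closed, and convex, and let
$R:D\to D$ be nonexpansive, with $\Fix R\ne\emptyset$. Let
$\epsilon\in\;]0,1[$ and $\{\eta^k\}\in\ell^1_+(\mathbb{N})$, and suppose
that the matrices $\Lam^k$ satisfy, for all $k$,
\begin{equation}\label{eq:ass}
\begin{cases}
\alpha^k\Id\preceq\Lam^k\preceq\mu^k\Id,\\
\alpha^k,\,\mu^k\in[\epsilon,1-\epsilon],\\
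\Lam^k\preceq(1+\eta^k)\Lam^{k+1}.
\end{cases}
\end{equation}
Then every sequence $\{\x^k\}$ generated by~\eqref{eq:scheme} from a point
$\x^0\in D$ converges to a point of $\Fix R$.
\end{theorem}

\begin{proof}
Set $\lambda^k\triangleq\prod_{j\ge k}(1+\eta^j)$ and
$\M^k\triangleq\Lam^k/\lambda^k$. We have
$1\le\lambda^k\le\lambda^0\le\exp(\sum_j\eta^j)<+\infty$ and
$\lambda^k=(1+\eta^k)\lambda^{k+1}$. Hence~\eqref{eq:ass}
gives~\eqref{eq:factor} with $\beta=\epsilon/\lambda^0$,
and~\eqref{eq:estimate} gives~\eqref{eq:main} with $C=\lambda^0/\epsilon$.

By~\eqref{eq:main} with $m=0$, the sequence $\{\x^k\}$ is bounded and
$\rr^k\to\mathbf{0}$. Some subsequence therefore converges to a point
$\bar\x\in D$, and $R(\bar\x)=\bar\x$ by continuity. By~\eqref{eq:main} with
$\z=\bar\x$,
\[
\limsup_{k\to\infty}\|\x^k-\bar\x\|^2
\le C\inf_{m}\|\x^m-\bar\x\|^2=0.\qedhere
\]
\end{proof}

\subsection{Weaker assumptions on the weights}

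Relaxing the assumptions on $\Lam^k$ is one of the directions suggested
in~\cite{Simoes2018}. The same argument allows this, because
Proposition~\ref{th:estimate} does not restrict how the scalars $\lambda^k$
vary.

\begin{corollary}\label{th:relaxed}
In the setting of Proposition~\ref{th:estimate}, suppose that $D$ is closed,
that $\Fix R\ne\emptyset$, and that $\sum_k\lambda^k(1-\mu^k)=+\infty$. Then
$\{\x^k\}$ converges to a point of $\Fix R$.
\end{corollary}

\begin{proof}
By~\eqref{eq:estimate} with $m=0$, the iterates are bounded and
$\liminf_k\|\rr^k\|=0$. Choose a convergent subsequence along which the
residuals tend to zero. Its limit $\bar\x$ is a fixed point,
and~\eqref{eq:estimate} with $\z=\bar\x$ gives $\x^k\to\bar\x$ as before.
\end{proof}

For $\M^k=\Id$ and $\mu^k=\lambda^k$, the hypothesis is Groetsch's classical
condition $\sum_k\lambda^k(1-\lambda^k)=+\infty$~\cite{Groetsch1972}. It
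admits, for instance, $\lambda^k=1/(k+2)$, or weights that alternate between
$1/4$ and $1/2$, neither of which satisfies~\eqref{eq:ass}. A related
summability property of weighted residuals is given
in~\cite[Theorem 1(i)]{Glaudin2018}.

\section{Examples}\label{sec:examples}

Three examples in $\mathbb{R}^2$ clarify the statement of
Theorem~\ref{th:main}; they play no part in its proof. Let $\mathbf{Q}$ and
$\mathbf{J}$ be the counterclockwise rotations by $\pi/4$ and $\pi/2$,
respectively.

First, the existence of the sequence is a hypothesis when
$D\ne\mathbb{R}^n$, since a matrix-weighted step can leave a convex set. If
$D=\{(t,t):t\in\mathbb{R}\}$, $R=\mathbf{0}$, $\x^0=(1,1)$, and
$\Lam^0=\operatorname{diag}(1/4,3/4)$, then $\x^1=(3/4,1/4)\notin D$. To make
the iteration always defined, one can replace $R$ with $R\circ P_D$, where
$P_D$ is the Euclidean projection onto $D$. This operator is nonexpansive on
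$\mathbb{R}^n$, agrees with $R$ on $D$, and takes values in $D$, so it has
the same fixed points as $R$. Theorem~\ref{th:main}, applied on
$\mathbb{R}^n$, then gives convergence to a point of $\Fix R$ from every
starting point.

Second, the last condition in~\eqref{eq:ass} cannot be omitted. Take
$R=\mathbf{J}$, $\x^0=(1,0)$, $\Lam^0=\operatorname{diag}(1/4,3/4)$, and
$\Lam^{k+1}=\mathbf{Q}\Lam^k\mathbf{Q}^{\top}$. Then
$\x^1=(3/4,3/4)=c\,\mathbf{Q}\x^0$, where $c=3\sqrt2/4>1$. Since $\mathbf{Q}$
commutes with $R$, induction gives $\x^{k+1}=c\,\mathbf{Q}\x^k$. The iterates
diverge, although every weight has eigenvalues $1/4$ and $3/4$.

Third, positive definiteness must include symmetry, as it does
in~\cite{Combettes2013,Combettes2014}. The constant weight
$\Lam^k=\frac12\Id+\mathbf{J}$ has the same quadratic form as $\frac12\Id$,
but for $R=\mathbf{0}$ it gives $\|\x^{k+1}\|=\frac{\sqrt5}{2}\|\x^k\|$.

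\subsection{Appraisal}

The proof needs none of the five facts of Section~\ref{sec:earlier}. Facts~4)
and~5) are avoided by the classical cluster-point argument, and fact~3) by
rescaling the weights at the outset. A variable-metric proof shortened in
these two ways would still have to introduce the inverse norms, establish~1)
and~2), and convert back to the Euclidean norm. Here, facts~1) and~2) are
replaced with the single expansion~\eqref{eq:shift}, summed along explicit
vectors. We have not found this step in earlier analyses of the scheme.

The two approaches are related by conjugation: the supremum of $q^k$ is
$\langle(\M^k)^{-1}(\x^k-\z),\x^k-\z\rangle$, which is the usual
variable-metric error up to a scalar factor. Our argument is thus a dual form
of the Fej\'{e}r one, and the saving comes from never having to compute this
supremum. The theory of~\cite{Combettes2013,Combettes2014} remains broader,
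since it covers inexact steps and weak convergence in Hilbert spaces. Neither
is part of Theorem~\ref{th:main}. We have also not addressed the
primal--dual application in~\cite[Corollary III.5]{Simoes2018}.

\section{Conclusions}\label{sec:conclusions}

The convergence theorem of Sim\~{o}es, Bioucas-Dias, and Almeida follows from
one Euclidean estimate, obtained by translating the argument of a quadratic
function. The same estimate gives convergence under a divergent-series
condition on the weights. A natural next question is whether a similar
argument applies to some structured class of nonsymmetric weights, such as
those that arise in semismooth Newton methods.

\end{document}
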